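# Lyapunov Chains: Termination Bounds for Bounded Convex Loops That Are Nearly Optimal up to Round-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov invariant that proves termination also bounds the number of iterations, but the bound can exceed the true worst case by a factor exponential in the word length. Unrolling the program removes this loss at exponential cost. This paper shows that a short system of coupled Lyapunov inequalities, called a Lyapunov chain, does nearly as well as complete unrolling.

Consider a loop with bounded real variables and a closed convex transition relation, started from an arbitrary state. We prove that $O(\varepsilon^{-2}\log(2/\eta))$ affine functions certify an iteration bound within a factor $1+\varepsilon$ of the longest run possible under perturbations of total size $\eta$. This number depends neither on the loop nor on the length of its runs. For linear-constraint loops, the bound is computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. The unperturbed worst case is approximated within a factor $3(d+2)$, where $d$ is the number of variables in the constraints. Unless P = NP, neither $\varepsilon$ nor $\eta$ can be set to zero in the approximation scheme, and the initial state cannot be prescribed.

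**Keywords:** Software Verification, Lyapunov Invariants, Termination, Convex Optimization, Approximation Schemes.

## I. Introduction

A real-time program must finish before its deadline. A termination proof is therefore useful only if the accompanying iteration bound is close to the truth. Roozbehani, Megretski and Feron [1] showed how to obtain such bounds by convex optimization. A function that varies by at most $R$ within the overflow limits, and decreases by $\mu$ in each step, allows at most $R/\mu$ steps. Their conditions are sufficient ones, and [1] does not say how conservative the resulting bounds are.

The loss can be large. Section V gives a two-variable loop with overflow limit $M$ whose longest run has about $4\sqrt M$ steps, while affine functions with a constant decrease cannot certify fewer than $2M$. One can assign a separate function to every step, but the optimization problem then grows with the running time. The question addressed here is whether a *small* convex program can certify an almost exact bound.

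### A. Overview of Existing Methods

*1) Formal Methods:* Linear ranking functions for linear-constraint loops can be found by linear programming [2], [3]. Lexicographic, nested and multiphase ranking functions couple several affine inequalities [4]–[6]. For single-path loops they give iteration bounds linear in the initial values [4], [6]; see [7] for a survey. Recent work studies the existence of such certificates without a bound on their depth [8], [9], and the required depth can be exponential [8].

For linear maps on compact semialgebraic sets, [10] bounds the escape time in terms of the description length. That bound is tight for the worst instance, but does not estimate the escape time of a given instance. Special classes, such as octagonal relations, can be accelerated exactly [11]. We know of no earlier polynomial-time algorithm that approximates the longest run of every bounded linear-constraint loop, even within a polynomial factor.

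*2) System Theoretic Methods:* Certificates and decision rules that are polynomial in time are established tools in optimal control [12] and in time-varying linear and semidefinite programming [13], [14]. Those papers prove convergence as the degree grows. We use time invariance to obtain a degree bound that is independent of the problem data.

Several ingredients are borrowed. Averaging a solution over time shifts, at the price of a factor $1+\varepsilon$ in the horizon, underlies the approximation schemes of Fleischer and Skutella for flows over time [15]. We average dual solutions against Landau's classical polynomial kernel and expand the result in discrete Bernstein bases [16]. The use of Gram matrices for vector iterations is familiar from performance estimation [17].

The results are as follows.

1. **Models (Section II).** We consider loops with real variables confined by overflow limits. Except in the transfer problem below, every state may be initial.
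2. **Certificates (Section III).** For any program, a bounded unrolled termination proof can be compressed into a chain whose order is logarithmic in the inverse margin of the proof (Theorem 1). For convex loops, affine chains are therefore complete up to $\varepsilon$ and $\eta$ (Theorem 2).
3. **Computation (Section IV).** We obtain the two approximation algorithms stated in the abstract (Theorems 3 and 4). The method extends to vector loops with nonconvex inner-product constraints, under dimension and strict feasibility assumptions (Theorem 5), and to transfer times between sets in which the program can remain (Theorem 6). Theorem 7 gives the hardness results.

## II. Dynamical System Models of Loops

### A. Generic Models

A program is a state space $X$ together with a relation $Q\subseteq X\times X$. A pair $(x,x_+)$ belongs to $Q$ if $x$ is not terminal and $x_+$ is a possible successor. A *run of length $T$* is a sequence $x_0,\dots,x_T$ whose consecutive pairs lie in $Q$. We assume $Q\neq\varnothing$.

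### B. Specific Models

*1) Convex Loops:* Here $X=[-1,1]^n$, and $Q$ is compact and convex. Each variable has been divided by its overflow limit, so a run ends when the program exits or overflows.

*2) Linear-Constraint Loops:* These are the convex loops
$$Q=\{(x,x_+)\mid Gz\le b\text{ for some }w,\quad z=(x,w,x_+)\in\mathbb R^d\},\tag{1}$$
where $G$ and $b$ are rational and the inequalities include $\|z\|_\infty\le1$. The encoding length is denoted by $L$. The class contains the mixed-integer linear models of [1] that have no binary variables. The vector $w$ can represent inputs and round-off errors, and known linear invariants can be added to the constraints.

*3) Vector Loops:* The state is a matrix $x\in\mathbb R^{n\times D}$ whose rows are vector variables. Appending $n_w$ input rows gives $z\in\mathbb R^{(n+n_w)\times D}$. A transition is
$$x_+=Fz,\qquad \operatorname{Trace}(M_izz^T)\le b_i,\quad i=1,\dots,m,\tag{2}$$
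with rational data. The inequalities include the bound $1$ on the squared norm of every row of $z$ and of $Fz$. The matrices $M_i$ may be indefinite, so $Q$ need not be convex.

**Example 1.** Iterate a firmly nonexpansive map that fixes the origin, until the residual $r$ is small. With $w$ the next residual, an abstraction of the form (2) consists of the norm bounds and
$$x_+=x-r,\quad r_+=w,\quad \|r\|^2\ge\mathrm{tol},\quad \|r\|^2\le\langle r,x\rangle,\quad \|r-w\|^2\le\langle r-w,r\rangle .$$

### C. Specifications

**Definition 1.** $T^*$ is the supremum of the lengths of all runs. For a convex loop, an *$\eta$-run of length $T$* is a sequence of pairs $(x_t,y_t)\in Q$, $0\le t<T$, with
$$\sum_{t=1}^{T-1}\|x_t-y_{t-1}\|_\infty\le\eta .\tag{3}$$
The supremum of the lengths of all $\eta$-runs is $T_\eta$.

The budget $\eta$ covers the entire run. It enters only the statements about quality: every termination bound computed below is a valid upper bound on $T^*$. If $Q$ includes an abstraction of the arithmetic, that bound holds for the machine program as well.

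## III. Lyapunov Chains as Behavior Certificates

Fix integers $0\le k<T$. Given functions $V_0,\dots,V_k:X\to\mathbb R$, put
$$V_j^-=V_j+\frac jT(V_{j-1}-V_j),\qquad V_j^+=V_j+\frac{k-j}T(V_{j+1}-V_j).$$
The undefined terms $V_{-1}$ and $V_{k+1}$ have zero coefficients.

**Definition 2.** A *Lyapunov chain* of order $k$ and horizon $T$ consists of such functions and real numbers $\mu_0,\dots,\mu_k$ satisfying
$$V_j^+(x_+)-V_j^-(x)\le-\mu_j\qquad\forall (x,x_+)\in Q,\quad j=0,\dots,k.\tag{4}$$
We write $\bar\mu$ for the arithmetic mean of the $\mu_j$.

For fixed $T$, these conditions are jointly convex in all the unknowns. The horizon appears only in the coefficients. A chain of order zero with $\mu_0\ge0$ is a $(1,\mu_0)$-Lyapunov invariant in the sense of [1].

### A. Behavior Certificates

**Proposition 1. Soundness.** *Every run of length $T$ satisfies $V_k(x_T)-V_0(x_0)\le-T\bar\mu$. In particular, $T^*<T$ if*
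$$T\bar\mu>\sup_XV_0-\inf_XV_k .\tag{5}$$
*No run of length $T$ leads from a set $X_0$ to a set $X_-$ if*
$$T\bar\mu>\sup_{X_0}V_0-\inf_{X_-}V_k .\tag{6}$$

*Proof:* See Appendix II.

### B. Compression of Unrolled Proofs

An *unrolled proof of length $N\ge1$* is a sequence of functions $U_0,\dots,U_N:X\to[-1,1]$ with
$$U_{s+1}(x_+)\le U_s(x)\qquad\forall(x,x_+)\in Q,\quad 0\le s<N.\tag{7}$$

**Theorem 1. Compression.** *Consider any program and an unrolled proof of length $N$. Let $\varepsilon\in(0,1)$ and $\mu\in(0,1]$. Let $k$ be an even integer with $k\ge10\varepsilon^{-2}\ln(4/\mu)$, and let $T>k$.*

*(a) If $U_0\equiv0$, $U_N\equiv\mu$ and $N\le(1-\varepsilon)T$, there is a chain of order $k$ and horizon $T$ satisfying (5).*

*(b) If $U_s\le0$ on $X_0$ and $U_s\ge\mu$ on $X_-$ for every $s$, and $T\le(1-\varepsilon)N$, there is such a chain satisfying (6).*

*In both cases the $V_j$ are linear combinations of the $U_s$. Each inequality (4) is a nonnegative combination of the inequalities (7) and the bounds $-1\le U_s\le1$.*

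*Proof:* See Appendix II.

**Remark.** The program need not be convex. If (7) and the bounds are certified by the $\mathcal S$-procedure, or by sums of squares of a given degree, then the chain has a certificate of the same kind. The theorem thus applies to the relaxations that [1] uses for mixed-integer and graph models.

### C. Completeness for Convex Loops

For convex loops, duality supplies the unrolled proof.

**Lemma 1.** *Let $\eta\in(0,1)$. A convex loop with $T_\eta<\infty$ has an affine unrolled proof of length $N=T_\eta+1$ with $U_0\equiv0$ and $U_N\equiv\eta/3$.*

*Proof:* See Appendix II.

Let $k(\varepsilon,\eta)$ be the least even integer not below $10\varepsilon^{-2}\ln(12/\eta)$.

**Theorem 2. Completeness of Affine Chains.** *Consider a convex loop, and let $\varepsilon,\eta\in(0,1)$. For every $T>k(\varepsilon,\eta)$ with $(1-\varepsilon)T\ge T_\eta+1$, there is an affine chain of order $k(\varepsilon,\eta)$ and horizon $T$ satisfying (5).*

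*Proof:* Apply Theorem 1(a) to the unrolled proof of Lemma 1. ∎

If $T_\eta<k(\varepsilon,\eta)$, that unrolled proof is already short enough and needs no compression.

## IV. Computation of Lyapunov Chains

### A. Linear-Constraint Loops

Adding constants $a_j$ to the $V_j$ changes the left sides of (4) by constants whose mean is $(a_k-a_0)/T$. These can be absorbed in the $\mu_j$ without affecting (5). We may therefore take $V_j(x)=p_j^Tx$, and write $V_j^\pm(x)=(p_j^\pm)^Tx$. By Farkas' lemma and scaling, (4) and (5) are feasible exactly when the following linear program is:
$$\begin{gathered}
\lambda_j\ge0,\qquad G^T\lambda_j=(-p_j^-,\,0,\,p_j^+),\qquad b^T\lambda_j\le-\mu_j,\qquad j=0,\dots,k,\\
T\bar\mu\ge1+\|p_0\|_1+\|p_k\|_1 .
\end{gathered}\tag{8}$$
Its size is polynomial in $L$, $k$ and $\log T$.

**Theorem 3. Approximation Scheme.** *Given a linear-constraint loop and $\varepsilon,\eta\in(0,1)$, one can compute $T_u\in\mathbb N\cup\{\infty\}$ with*
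$$T^*\le T_u\le(1+\varepsilon)T_\eta$$
*in time polynomial in $L$, $1/\varepsilon$ and $\log(1/\eta)$. If $T^*$ is finite, then $T_u$ is finite and comes with a rational certificate.*

*Proof:* See Appendix II.

The next result compares $T_\eta$ with $T^*$, and gives a guarantee that does not refer to perturbations.

**Theorem 4. Exact Arithmetic.** *There is a polynomial $\kappa$ such that every linear-constraint loop satisfies*
$$T_\eta\le e\,(d+2)\,\bigl(T^*+\kappa(L)\bigr)\qquad\text{for }\eta\le2^{-\kappa(L)}.\tag{9}$$
*Consequently, a bound with $T^*\le T_u\le3(d+2)T^*$ can be computed in time polynomial in $L$.*

*Proof:* See Appendix II.

### B. Extensions

For a vector loop, let $\widetilde T_\delta$ be the supremum of the run lengths when, between consecutive steps, each row of the state may be displaced by at most $\delta$ in Euclidean norm.

**Theorem 5. Vector Loops.** *Consider a vector loop with $D\ge n+n_w$. Suppose that the input includes a rational $Z\succ0$ with $\operatorname{Trace}(M_iZ)<b_i$ for all $i$. For $\varepsilon,\delta\in(0,1)$, one can compute $T_u$ with $T^*\le T_u\le(1+\varepsilon)\widetilde T_\delta$ in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, independently of $D$. Finite bounds are certified by quadratic functions.*

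*Proof:* See Appendix II.

Chains also bound the time to failure from below. An *$\eta$-run of length $N$ from $X_0$ to $X_-$* is defined as in (3), with additional points $y_{-1}\in X_0$ and $x_N\in X_-$, and with the sum taken over $0\le t\le N$.

**Theorem 6. Transfer Time.** *Consider a linear-constraint loop and nonempty polytopes $X_0,X_-\subseteq[-1,1]^n$ given by rational inequalities. Suppose that every point of $X_0$ has a predecessor in $X_0$, and every point of $X_-$ has a successor in $X_-$. Given $N\ge1$ and $\varepsilon,\eta\in(0,1)$, one can either certify that no run from $X_0$ reaches $X_-$ within $(1-\varepsilon)N$ steps, or correctly report that an $\eta$-run of length $N$ from $X_0$ to $X_-$ exists. The time is polynomial in the input size, $\log N$, $1/\varepsilon$ and $\log(1/\eta)$.*

*Proof:* See Appendix II.

The hypotheses hold when both sets consist of equilibria, as in constrained minimum-time control from rest to rest.

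### C. Limits of Efficient Analysis

**Theorem 7. Hardness.** *The following hold for linear-constraint loops, with the integer $\Theta$ and the rational $\eta>0$ given in binary.*

*(a) It is coNP-hard to distinguish $T^*\ge\Theta$ from $T_\eta<\Theta$.*

*(b) If runs must start at a prescribed state, it is coNP-hard to distinguish loops that have an infinite run from loops in which every $\eta$-run is shorter than $\Theta$.*

*(c) It is NP-hard to approximate $T^*$ within any constant factor smaller than $4/3$.*

*Proof:* See Appendix II.

Suppose that P ≠ NP. By (a), the dependence on $1/\varepsilon$ in Theorem 3 cannot be replaced by $\log(1/\varepsilon)$. By (b), the theorem has no analogue for a prescribed initial state. By (c), it fails for $\eta=0$.

## V. Case Study

Consider a double accumulator with unscaled real variables and overflow limit $M\ge5$:
$$x_+=x+v,\qquad v_+=v+1,\qquad |x|,|v|,|x_+|,|v_+|\le M.$$
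Along a run, $x_t$ is a quadratic in $t$ with leading coefficient $1/2$. Comparing its values at the ends and in the middle gives $T^2\le16M+1$. The choice $x_t=(t-T/2)^2/2-M$ is a run whenever $T^2\le16M$. Hence $T^*$ is within one of $4\sqrt M$.

*Order zero.* Let $V_0=\alpha x+\beta v$. At the origin, (4) gives $\mu_0\le|\beta|$. Condition (5) therefore requires $T>2M$.

*Order two.* Take
$$V_0=(T+1)x,\qquad V_1=x-\binom T2v,\qquad V_2=(1-T)x .$$
The three left sides of (4) are $-2x-(T-1)$, $-2x-(T-1)^2/2$ and $-2x$. Thus we can take $\bar\mu=(T^2-1)/6-2M$. The right side of (5) is $2TM$, so (5) holds as soon as $T^2>24M+1$.

| $M=2^{30}$ | Affine, order 0 | Affine, order 2 | True value |
|---|---|---|---|
| Number of iterations | 2,147,483,648 | 160,529 | 131,072 |

## VI. Concluding Remarks

For bounded convex loops with arbitrary initial states, convex optimization of Lyapunov invariants can certify the worst-case number of iterations almost exactly, up to a perturbation of the run. The number of functions needed is determined by the accuracy and the perturbation budget alone.

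For general branching programs, our guarantee is only relative to unrolled proofs. We have not optimized the constant in $k(\varepsilon,\eta)$ or tested the method numerically. In exact arithmetic, the gap between the hardness threshold $4/3$ and the factor $3(d+2)$ remains open.

## Appendix I

### A. Discrete Bernstein Bases

For $0\le j\le k<T$, define the polynomials
$$A_j(t)=\binom tj\binom{T-t}{k-j}\Big/\binom Tk,\qquad B_j(t)=\binom tj\binom{T-1-t}{k-j}\Big/\binom{T-1}k .$$

**Lemma 2.**

*(i) Each family is a basis of the polynomials of degree at most $k$. Moreover, $A_j(0)=\delta_{j0}$, $A_j(T)=\delta_{jk}$, and $\sum_{t=0}^{T-1}B_j(t)=T/(k+1)$.*

*(ii) If $P_t=\sum_jA_j(t)V_j$, then $P_t=\sum_jB_j(t)V_j^-$ and $P_{t+1}=\sum_jB_j(t)V_j^+$.*

*(iii) A product of $k$ affine functions that are nonnegative on $[0,T-1]$ has nonnegative coefficients in the basis $(B_j)$.*

*Proof:* Both $A_j$ and $B_j$ vanish at $0,\dots,j-1$ but not at $j$, so both families are bases. The endpoint values are immediate. The sum follows from $\sum_{t=0}^{T-1}\binom tj\binom{T-1-t}{k-j}=\binom T{k+1}$.

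Put $b_j^i(t)=\binom tj\binom{T-1-t}{i-j}$ for $0\le j\le i$, and $b_j^i=0$ otherwise. Let $a$ be affine and $0\le j\le i<k$. Interpolating $a$ at $j$ and $T-1-i+j$ gives
$$(T-1-i)\,a(t)\,b_j^i=a(T-1-i+j)\,(j+1)\,b_{j+1}^{i+1}+a(j)\,(i+1-j)\,b_j^{i+1}.\tag{10}$$
Both interpolation points lie in $[0,T-1]$, so (iii) follows by induction on $i$.

By Pascal's rule, $\binom TkA_j(t)=b_j^k+b_j^{k-1}$ and $\binom TkA_j(t+1)=b_j^k+b_{j-1}^{k-1}$. Apply (10) with $a\equiv1$ and $i=k-1$. With $B_{-1}=B_{k+1}=0$, this yields
$$A_j(t)=\frac{T-j}TB_j(t)+\frac{j+1}TB_{j+1}(t),\qquad A_j(t+1)=\frac{T-k+j}TB_j(t)+\frac{k-j+1}TB_{j-1}(t).$$
Collecting coefficients proves (ii). ∎

### B. Correction of Approximate Solutions of Recurrences

Let $\sigma$ be the forward shift. Applying a polynomial in $\sigma$ to a finite sequence shortens it, at the right end, by at most the degree.

**Lemma 3.** *Let $R(\sigma)=R_0+R_1\sigma$ be a rational matrix pencil and $q$ a rational vector. There is an integer $\nu$, polynomial in their encoding length, with the following property. If a sequence $z$ has $\ell>\nu$ terms and $\|R(\sigma)z-q\|_\infty\le\rho\le2^{-\nu}$, then its first $\ell-\nu$ terms are within $(2\ell)^\nu\rho$ of an exact solution of $R(\sigma)z'=q$.*

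*Proof:* We use the theorem [18] that the Smith form of a matrix over $\mathbb Q[\sigma]$, together with unimodular multipliers, can be computed in polynomial time. Write $E_1RE_2=S$, where the nonzero diagonal entries $S_{ii}$ are monic. All these matrices, and the inverses of $E_1$ and $E_2$, have polynomial degree and encoding length. Let
$$u=E_1(\sigma)\bigl(R(\sigma)z-q\bigr)=S(\sigma)E_2^{-1}(\sigma)z-E_1(1)q .$$
Then $\|u\|_\infty\le2^{\mathrm{poly}}\rho$. If row $i$ of $S$ vanishes, $u_i$ is a rational constant of polynomial length. For $\nu$ large enough it must be zero.

For the other rows, solve $S_{ii}(\sigma)v_i=u_i$ one complex linear factor at a time. An equation $v_{t+1}-\lambda v_t=f_t$ is solved forward from zero if $|\lambda|\le1$, and backward from zero otherwise. In either case $\|v\|_\infty$ is at most $\|f\|_\infty$ times the number of terms, which stays below $2\ell$. Take real parts, and set the remaining components of $v$ to zero.

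Now $z'=z-E_2(\sigma)v$ satisfies $E_1(Rz'-q)=u-Sv=0$. Applying $E_1^{-1}$ gives $Rz'=q$. Only polynomially many terms have been lost, and the distance bound holds for a suitable polynomial $\nu$. ∎

## Appendix II

**Proof of Proposition 1.** Let $P_t=\sum_jA_j(t)V_j$. By Lemma 2(ii),
$$P_{t+1}(x_+)-P_t(x)=\sum_jB_j(t)\bigl[V_j^+(x_+)-V_j^-(x)\bigr].\tag{11}$$
We have $B_j(t)\ge0$ for $t=0,\dots,T-1$. Sum (11) along the run, and use (4) and Lemma 2(i). ∎

**Proof of Theorem 1.** Put $H=\max(N,T)$, $\ell=\min(N,T)$ and $c=(H-\ell)/2$. Define
$$\psi(v)=\Bigl(1-\frac{v^2}{H^2}\Bigr)^{k/2},\qquad S=\sum_{i=1}^H\psi(i-c),\qquad\tau=\sum_{i=1}^{\ell}\psi(c+i).$$

*Step 1: The tail $\tau$ is small.* In both cases $c\ge\varepsilon H/2$, and $\varepsilon H>\varepsilon k>13$. Hence $h=\lfloor c\rfloor\ge(\varepsilon H-1)/2\ge6\varepsilon H/13$. It follows that
$$\psi(h)\le\exp(-18k\varepsilon^2/169)\le\exp(-k\varepsilon^2/10)\le\mu/4 .$$
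For $u,v\ge0$ with $u+v\le H$, we have $\psi(u+v)\le\psi(u)\psi(v)$. Therefore, for $1\le i\le\ell$,
$$\psi(c+i)\le\psi(h)\,\psi\bigl((2c-h+i)-c\bigr).$$
The numbers $2c-h+i$ are distinct integers in $[1,H]$. Summing gives
$$\tau\le\mu S/4 .\tag{12}$$
Also, $S\ge\psi(1/2)\ge1/2$.

*Step 2: Averaging the shifted proofs.* Let
$$\varphi_s(t)=\psi\Bigl(s-t+\frac{T-N}2\Bigr),\qquad P_t=\sum_{s=0}^N\varphi_s(t)\,U_s .$$
Since $P_t$ has degree at most $k$ in $t$, we can write $P_t=\sum_jA_j(t)V_j$. This defines the $V_j$, with $V_0=P_0$ and $V_k=P_T$. From $\varphi_s(t+1)=\varphi_{s-1}(t)$ we obtain
$$P_{t+1}(x_+)-P_t(x)=\sum_{s=0}^{N-1}\varphi_s(t)\bigl[U_{s+1}(x_+)-U_s(x)\bigr]+\varphi_{-1}(t)U_0(x_+)-\varphi_N(t)U_N(x).$$

For $-1\le s\le N$ and $0\le t\le T-1$, the argument of $\psi$ has modulus at most $(N+T)/2\le H$. So $\varphi_s$ is a product of $k$ affine functions that are nonnegative on $[0,T-1]$. By Lemma 2(iii), $\varphi_s=\sum_j\beta_{j,s}B_j$ with $\beta_{j,s}\ge0$. Comparison with (11) gives
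$$V_j^+(x_+)-V_j^-(x)=\sum_{s=0}^{N-1}\beta_{j,s}\bigl[U_{s+1}(x_+)-U_s(x)\bigr]+\beta_{j,-1}U_0(x_+)-\beta_{j,N}U_N(x).\tag{13}$$
By Lemma 2(i), $\frac T{k+1}\sum_j\beta_{j,s}=\sum_{t=0}^{T-1}\varphi_s(t)$.

*Step 3: Case (a).* Here $T-N=2c$. By (13), the inequalities (4) hold with $\mu_j=\mu\beta_{j,N}$. Thus
$$T\bar\mu=\mu\sum_{t=0}^{T-1}\psi(T-t-c)=\mu S.$$
Since $U_0=0$ and $U_N\ge0$,
$$V_0=\sum_s\psi(c+s)U_s\le\tau,\qquad V_k=\sum_s\psi(c+N-s)U_s\ge-\tau .$$
By (12), condition (5) holds with margin at least $\mu S/2\ge\mu/4$.

*Step 4: Case (b).* Here $N-T=2c$. By (13), the inequalities (4) hold with $\mu_j=-\beta_{j,-1}-\beta_{j,N}$. Thus
$$T\bar\mu=-\sum_{t=0}^{T-1}\bigl[\psi(c+t+1)+\psi(c+T-t)\bigr]=-2\tau .$$
We have $V_0\le0$ on $X_0$, and $V_k\ge\mu\sum_{s=0}^N\psi(N-s-c)\ge\mu S$ on $X_-$. Now (12) gives (6). ∎

**Proof of Lemma 1.** Let $\gamma$ be the minimum of $\sum_{s=1}^{N-1}\|x_s-y_{s-1}\|_\infty$ over $Q^N$. There is no $\eta$-run of length $N$, so $\gamma>\eta$ by compactness. Write each norm as a maximum over $\|p_s\|_1\le1$, and put $p_0=p_N=0$. The minimax theorem provides such vectors with
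$$\sum_{s=0}^{N-1}m_s=\gamma,\qquad m_s=\min_{(x,y)\in Q}\bigl(p_s^Tx-p_{s+1}^Ty\bigr).\tag{14}$$

Let $c_s=m_0+\dots+m_{s-1}$, with $c_0=0$. For $1\le s<N$ there is an $\eta$-run of length $s$. Evaluating along it gives
$$c_s\le\sum_{r=1}^{s-1}p_r^T(x_r-y_{r-1})-p_s^Ty_{s-1}\le\eta+1 .$$
An $\eta$-run of length $N-s$ likewise gives $\gamma-c_s\le\eta+1$. Hence $-1\le c_s\le2$.

Set $U_s(x)=(p_s^Tx+c_s)/3$ for $s<N$, and $U_N\equiv\eta/3$. These functions take values in $[-1,1]$. They satisfy (7) by (14) and $\eta<\gamma$. ∎

**Proof of Theorem 3.** If $Q$ contains a pair $(x,x)$, then $T^*=\infty$, and we return $\infty$. Otherwise the polytope $\{y-x\mid(x,y)\in Q\}$ misses the origin. Linear programming then finds $p$ with $p^T(y-x)\le-1$ on $Q$. Summing along an $\eta$-run gives
$$T_\eta\le3\|p\|_1\le2^{\mathrm{poly}(L)}.\tag{15}$$
The order-zero chain $p^Tx$ certifies the horizon $\overline T=\lfloor2\|p\|_1\rfloor+1$.

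Let $k=k(\varepsilon/4,\eta)$. To test a horizon $T>k$, solve (8). To test $T\le k$, solve the unrolled linear program, which yields either a run of length $T$ or a Farkas certificate that none exists. Bisect between $0$ and $\overline T$, keeping a certified upper end. Monotonicity of the test is not needed. We arrive at an integer $T_u$ such that $T_u+1$ is certified, and either $T_u=0$ or the test failed at $T_u$. In particular, $T^*\le T_u$.

If $T_u\le k$, then $T_u=T^*$. Otherwise Theorem 2 implies $(1-\varepsilon/4)T_u<T_\eta+1$. Since $\varepsilon T_u/4>1$, we get $(1-\varepsilon/2)T_u<T_\eta$, and hence $T_u\le(1+\varepsilon)T_\eta$. ∎

**Proof of Theorem 4.** The argument is a quantitative form of facial reduction. Assume $T^*<\infty$, so that $T=T_\eta$ obeys (15). Write the constraints in (1) as $g_i(z)\ge0$, with $g_i$ affine. An $\eta$-run gives feasible points $z_t=(x_t,w_t,y_t)$, $0\le t<T$, that satisfy $x_{t+1}=y_t$ within $\eta$.

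For a set $J$ of constraint indices, consider the recurrence
$$x_{t+1}=y_t,\qquad g_i(z_t)=0\quad(i\in J).\tag{16}$$
By Lemma 3 and (15), there are $\nu=\mathrm{poly}(L)$ and $K=2^{\mathrm{poly}(L)}\ge T$, independent of $J$ and $\eta$, with the following property. Any sequence of at most $T$ terms that solves (16) within $\rho\le1/K$ can be corrected to an exact solution, losing at most $\nu$ terms and changing every $g_j(z_t)$ by at most $K\rho$. It suffices to prove (9) for $\eta=K^{-2d-3}$.

We maintain an integer interval $I$, a set $J$ and a number $\rho$. The affine functions $g_i$, $i\in J$, are linearly independent, and $z$ solves (16) within $\rho$ on $I$. Initially $I=\{0,\dots,T-1\}$, $J=\varnothing$ and $\rho=\eta$. Put
$$W=\Bigl\lceil\frac{d+1}{d+2}\,|I|\Bigr\rceil .$$
Suppose that some $g_j$ outside the span of $\{g_i\mid i\in J\}$ is at most $K^2\rho$ at $W$ consecutive times in $I$. Replace $I$ by those times, add $j$ to $J$, replace $\rho$ by $K^2\rho$, and recompute $W$.

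This can happen at most $d+1$ times. When the process stops, $\rho\le1/K$ and
$$|I|\ge\Bigl(\frac{d+1}{d+2}\Bigr)^{d+1}T\ge T/e .$$

Form the averages of $W$ consecutive points $z_t$ in $I$. There are $|I|-W+1\ge|I|/(d+2)$ of them, and they solve (16) within $\rho$. Each $g_j$ outside the span is nonnegative throughout, and exceeds $K^2\rho$ somewhere in every window. Its value at every average is therefore at least $K^2\rho/W\ge K\rho$.

After correction, these constraints remain nonnegative, and those in the span vanish. The result is an exact run, so
$$T^*\ge\frac T{e(d+2)}-\nu .$$
This proves (9).

For the algorithm, use unrolled linear programs to find $T^*$ exactly if $T^*\le50\kappa(L)$. Otherwise apply Theorem 3 with $\varepsilon=1/50$ and $\eta=2^{-\kappa(L)}$, and note that $1.02^2e<3$. ∎

**Proof of Theorem 5.** Let $Z_{xx}$ denote the leading $n\times n$ block of $Z$. Consider the convex loop
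$$\widehat Q=\{(Z_{xx},FZF^T)\mid Z\succeq0,\ \operatorname{Trace}(M_iZ)\le b_i\ \ \forall i\},$$
whose variables are matrix entries in $[-1,1]$. Every run of (2) gives a run of $\widehat Q$. Affine certificates for $\widehat Q$ are quadratic certificates for (2).

*Lifting perturbed runs.* Put $\eta=\delta^2/n$. Suppose that $Z_0,Z_1,\dots$ are feasible, and that $A=FZ_tF^T$ and $B=(Z_{t+1})_{xx}$ differ entrywise by at most $\eta$ for each $t$. Since $D\ge n+n_w$, every $Z_t$ has a factorization $z_tz_t^T$ of the required shape.

Given $z_t$, write $Fz_t=A^{1/2}O$, where $O$ has orthonormal rows. Set $x_{t+1}=B^{1/2}O$. In operator norm, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices [19, Thm. X.1.1]. So each row moves by at most $\delta$. The first $n$ rows of a factor of $Z_{t+1}$ have the same Gram matrix as $x_{t+1}$, and an orthogonal transformation of $\mathbb R^D$ makes them equal. Thus the sequence lifts to a perturbed run of the same length.

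In particular, $T_\eta(\widehat Q)\le\widetilde T_\delta$. If $\widehat Q$ has an $\eta$-run of length at least $3/\eta$, the average of its transitions is a pair in $\widehat Q$ whose components differ by at most $\eta$. Repeating this pair shows that $\widetilde T_\delta=\infty$.

*Testing a horizon.* By strict feasibility, the ellipsoid method evaluates the support function $h$ of $\widehat Q$ to any number of bits in polynomial time. A convex function with such an evaluation oracle can be minimized over a rational box, to any number of bits, in polynomial time [20, Thm. 4.3.13].

Let $k=k(\varepsilon/4,\eta)$. For $T>k$, condition (5) for linear $V_j$ reads
$$\Gamma(p)=\|p_0\|_1+\|p_k\|_1+\frac T{k+1}\sum_{j=0}^kh(-p_j^-,p_j^+)<0 .$$
When Theorem 2 applies, Step 3 of the proof of Theorem 1 gives $\Gamma(p)\le-\eta/12$. This $p$ has norm at most $2^{\mathrm{poly}(k,\log T)}$. Indeed, it is recovered from the linear parts of $P_0,\dots,P_k$, of norm at most $N$, through the rational triangular matrix $(A_j(t))$. Approximate minimization therefore finds a point at which $\Gamma$ is certifiably negative.

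For $T\le k$, approximately maximize the concave function $\sum_sm_s$ of (14), with $N=T$, over the unit box. A positive value excludes runs of length $T$. If no $\eta$-run of that length exists, the maximum exceeds $\eta$, and the test succeeds.

First test $\overline T=k+\lceil6/\eta\rceil$. If this fails, the estimate in the proof of Theorem 3 gives $T_\eta(\widehat Q)>\overline T/2$, so $\widetilde T_\delta=\infty$ and we return $\infty$. Otherwise bisect as in that proof. ∎

**Proof of Theorem 6.** Let $T=\lfloor(1-\varepsilon)N\rfloor$ and $k=k(\varepsilon,\eta)$. A run that reaches $X_-$ can be continued inside $X_-$, so it suffices to exclude length exactly $T$. If $T\le k$, the unrolled linear program settles the question.

Otherwise, search by linear programming for an affine chain satisfying (6). We show that one exists if there is no $\eta$-run of length $N$ from $X_0$ to $X_-$. In that case the minimax theorem gives $p_0,\dots,p_N$ with $\|p_s\|_1\le1$ and
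$$-\max_{X_0}p_0^Tx+\sum_{s=0}^{N-1}m_s+\min_{X_-}p_N^Tx>\eta,$$
where $m_s$ is as in (14). Put $c_0=-\max_{X_0}p_0^Tx$, $c_{s+1}=c_s+m_s$, and $U_s(x)=(p_s^Tx+c_s)/2$. Then (7) holds, $U_0\le0$ on $X_0$, and $U_N\ge\eta/2$ on $X_-$.

The predecessor hypothesis propagates the first bound forward to all $s$. The successor hypothesis propagates the second backward. Each $U_s$ therefore vanishes somewhere in the cube, which implies $|U_s|\le1$. Theorem 1(b) applies with $\mu=\eta/2$. ∎

**Proof of Theorem 7(a) and (b).** We use the encoding of truth assignments by residues due to Stockmeyer and Meyer [21]. Take a 3-CNF formula with $m$ clauses. Assign the $i$-th prime $q_i$ to its $i$-th variable, and put $\Theta=\prod_iq_i$ and $\eta=1/(4m\Theta)$.

The state $u$ consists of registers of lengths $q_i$, each shifted cyclically in every step. The first entry of register $i$ is the value of variable $i$, and one minus that entry is the value of its negation. The guard requires numbers $w_1,\dots,w_m$, each at least as large as the literals of its clause, with $\sum_jw_j\le m-1/2$.

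Let $u^\circ$ have the first unit vector in each register. By the Chinese remainder theorem, its orbit displays every truth assignment during the times $0,\dots,\Theta-1$. If the formula is unsatisfiable, this orbit is an infinite run. If it is satisfiable, any sequence at distance less than $1/(2m)$ from the orbit violates the guard before time $\Theta$. Shifts are isometries, so this proves (b).

For (a), add a counter with $c\ge0$ and $c_+=c+1/\Theta\le1$, and the guard $\|u-u^\circ\|_\infty\le\Theta c$. In the unsatisfiable case, the run from $(u^\circ,0)$ has length $\Theta$. Conversely, an $\eta$-run of length $\Theta$ must start with $c\le\eta$. It then stays within $(\Theta+1)\eta<1/(2m)$ of the orbit of $u^\circ$, which is impossible in the satisfiable case. ∎

**Proof of Theorem 7(c).** We reduce from exact cover: given a 0–1 matrix $C$, decide whether $C\xi=\mathbf 1$ has a solution in $\{0,1\}^\nu$. The loop has a decaying variable $s$ that can stay positive for a long time only on yes-instances. A cascade of oscillators converts its positivity into a longer run.

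*Step 1: A quadratic gap.* This step adapts Matsui's construction [22]. Let $\Omega$ be the polytope of pairs $(\xi,\zeta)$ with
$$C\xi=\mathbf 1,\quad0\le\xi\le\mathbf 1,\quad\zeta_{ii}=\xi_i,\quad\max(0,\xi_i+\xi_j-1)\le\zeta_{ij}\le\min(\xi_i,\xi_j).$$
Put $\alpha_0=\sum_i6^i\xi_i$, $\beta_0=\sum_{i,j}6^{i+j}\zeta_{ij}$ and $d_i=\min(\xi_i,1-\xi_i)$. On $\Omega$ we have $\zeta_{ii}-\xi_i^2\ge d_i/2$ and $|\zeta_{ij}-\xi_i\xi_j|\le\min(d_i,d_j)$. Hence
$$\beta_0-\alpha_0^2\ge\sum_i36^id_i\Bigl(\frac12-\frac25\Bigr).$$
The left side vanishes when $\xi$ is binary.

With $r=6^{-\nu-1}$, define the affine functions
$$\alpha=\tfrac14+r\alpha_0,\qquad\beta=\tfrac1{16}+\tfrac r2\alpha_0+r^2\beta_0 .$$
Then $\alpha\in[1/4,1/2]$ on $\Omega$, and $\beta-\alpha^2=r^2(\beta_0-\alpha_0^2)$. On a yes-instance, $\beta=\alpha^2$ somewhere in $\Omega$. On a no-instance, $\beta-\alpha^2\ge\gamma$ throughout $\Omega$ for a computable $\gamma=2^{-\mathrm{poly}}$. Indeed, if $\Omega$ is nonempty, this positive concave function is minimized at a vertex, and vertices have polynomial encoding length.

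*Step 2: The decaying variable.* Introduce state variables $s\in[0,1]$ and $v$, subject to the homogenized constraints of $\Omega$. Thus $v/s\in\Omega$ if $s>0$, and $v=0$ if $s=0$. Let $a$ and $b$ be the linear homogenizations of $\alpha$ and $\beta$. Impose
$$s_+=a,\qquad a_+=b .$$

On a yes-instance, choose $v^\circ\in\Omega$ with $\beta=\alpha^2$, and let $\lambda=\alpha(v^\circ)$. Then $(s_t,v_t)=\lambda^t(1,v^\circ)$ is an infinite run with $s_t\ge4^{-t}$.

On a no-instance, $s/4\le s_+\le s/2$ shows that $s$ is either identically zero or always positive. In the latter case, the values of $\alpha$ and $\beta$ at $v_t/s_t$ satisfy
$$\alpha^{(t+1)}=\beta^{(t)}/\alpha^{(t)}\ge\alpha^{(t)}+\gamma .$$
So every run longer than $1/\gamma$ has $s\equiv0$.

*Step 3: The oscillators.* Choose a small $\omega>0$ such that $\cos\omega$ is rational of polynomial length and $\Delta=\pi/\omega\ge1/\gamma$. We may take $\Delta$ larger than any fixed constant. Put $\Theta=4\Delta/3$.

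Choose rationals $\rho_0,\dots,\rho_J\in(0,1)$ such that the numbers $N_i=\Theta\ln(1/\rho_i)$ satisfy
$$20\le N_0\le21,\qquad1.5N_i\le N_{i+1}\le1.6N_i,$$
where $J$ is the first index with $N_J\ge3\Theta$. Both $J$ and the required number of bits are $O(\log\Theta)$.

Let $r_i=\rho_i$ for even $i$, and $r_i=1/\rho_i$ for odd $i$. Using two state variables for each $i$, impose
$$z_i(t+2)=2r_i\cos\omega\;z_i(t+1)-r_i^2z_i(t).\tag{17}$$
Add the guards
$$z_0+z_1\ge2^{-30},\qquad z_i+z_{i+1}\ge0\quad(0\le i<J),\qquad z_J+s\ge0 .\tag{18}$$

*Step 4: No-instances.* Every real solution of (17) is a multiple of $r_i^t\sin(\omega t+\phi)$ for some $\phi$. A nonzero solution is therefore nonnegative at no more than $\Delta+1$ consecutive times.

In a run longer than $\Delta+1$, Step 2 gives $s\equiv0$. Then (18) forces $z_J\equiv0$, next $z_{J-1}\equiv0$, and finally $z_0\equiv0$. This contradicts the first guard. Hence $T^*\le\Delta+1$.

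*Step 5: Yes-instances.* For $0\le t\le\Theta$, put $\tau_i=t/\Theta$ for even $i$ and $\tau_i=1-t/\Theta$ for odd $i$. The sequences
$$z_i(t)=e^{-N_i\tau_i}\sin\Bigl(\frac{4\pi}3\tau_i+\frac\pi9\Bigr)$$
solve (17) and lie in $[-1,1]$. The sine is at least $1/3$ for $\tau_i\le1/2$, and nonnegative for $\tau_i\le2/3$.

Consider $z_i+z_{i+1}$. In the middle third of $[0,\Theta]$, both terms are nonnegative and one is at least $\frac13e^{-N_{i+1}/2}$. In an outer third, one term has $\tau\le1/3$ and exponent $N$, while the other has $\tau\ge2/3$ and exponent $N'$. Since $2N'-N\ge0.4N'\ge8>3\ln6$, their sum is at least
$$\tfrac13e^{-N/3}-e^{-2N'/3}\ge\tfrac16e^{-N/3}.$$
Thus $z_i+z_{i+1}\ge\frac16e^{-N_{i+1}/2}$ throughout. For $i=0$ this exceeds $2^{-30}$, because $N_1\le33.6$. Finally,
$$z_J+s\ge-e^{-2N_J/3}+4^{-\Theta}\ge-e^{-2\Theta}+4^{-\Theta}>0 .$$

All the guards hold. A run of length $T$ involves the $z_i$ up to time $T+1$, so $T^*\ge\lfloor\Theta\rfloor-1\ge4\Delta/3-2$. The ratio between this bound and that of Step 4 tends to $4/3$ as $\Delta$ grows. ∎
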